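\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathcal C}
\newcommand{\D}{\mathcal D}
\newcommand{\W}{\mathcal W}
\newcommand{\Q}{\mathcal Q}
\newcommand{\T}{\mathcal T}
\newcommand{\Sh}{\mathcal S}
\newcommand{\dd}{\mathrm d}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}

\title[Shooting without constraint qualification]{A shooting algorithm for partially control-affine problems without constraint qualification}
\author{Claude}
\date{Autonomous unpublished manuscript}

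\begin{document}

\begin{abstract}
We study shooting for optimal control problems in which some controls enter the dynamics linearly and the others nonlinearly. Existing convergence theorems require qualified equality constraints and a second variation that is coercive for the unique multiplier. We allow endpoint equalities and inequalities, with no qualification and no strict complementarity. We assume that the data have Lipschitz second derivatives, that the nominal nonlinear control is Lipschitz, and that a second order condition holds in which the multiplier may depend on the critical direction. We show that multipliers satisfying the Goh and strengthened generalized Legendre--Clebsch conditions then exist, and that a regularized shooting algorithm converges locally quadratically around almost every one of them. If all of them are abnormal, the active inequalities must be known. The result extends to bounds on both types of control, for a known finite arc structure with regular junctions, under a quadratic growth condition on the original problem.
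\end{abstract}
\maketitle

\section{Introduction}

This article concerns the local convergence of shooting methods for optimal control problems with dynamics
\begin{equation}\label{dyn}
\dot x=f(x,u,v):=f_0(x,u)+\sum_{i=1}^m v_if_i(x,u)\quad\text{a.e. on }[0,T].
\end{equation}
The control $u\in\R^l$ is called \emph{nonlinear} and $v\in\R^m$ is called \emph{affine}. Such systems arise in flight mechanics, production planning and epidemiology; see \cite{AM} and its references.

Shooting along singular arcs goes back to Maurer \cite{Mau}. Convergence theorems were given by Aronna, Bonnans and Martinon \cite{ABM} for $l=0$, by Aronna and Machado \cite[Theorem 6.3]{AM} for $l>0$, and by Aronna, Bonnans and Goh \cite{ABG} for a scalar control with a state constraint. In these works the endpoint constraints are equalities with surjective derivative. The multiplier is then unique and normal, and its second variation is assumed to be coercive after Goh's transformation \cite{Goh}.

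The sufficient optimality conditions of Dmitruk \cite{Dmi77} and Aronna \cite{Aro} ask for much less. They allow inequalities and several multipliers, and only the maximum of the second variations over the multipliers has to be coercive. Each individual second variation may be indefinite. To our knowledge, no convergence theorem for shooting is available under these conditions.

Our main result, Theorem \ref{main}, provides one. We assume that the data have Lipschitz second derivatives, that the nominal control $\hat u$ is Lipschitz, and that a condition (SOC) holds which is implied by those of \cite{Aro,AM}. Then there is a set of multipliers of positive measure along which the controls can be put in feedback form. Around almost every such multiplier, a regularized shooting algorithm converges locally quadratically. If all these multipliers are abnormal, the active inequalities have to be imposed as equalities. Besides the starting point, the algorithm needs a sufficiently fine finite set of times and an approximation of $(\dot{\hat u},\hat v)$ of fixed accuracy.

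Theorem \ref{mainCP} extends this to bounds on $v$ and on $u$, when the arc structure is finite and known and the junctions are regular. Its hypothesis is quadratic growth for the original problem. In \cite{AM} the control $u$ ranges in an open set, and coercivity is required for a transformed problem. That requirement fails already for a simple convex bang--singular problem (\S\ref{ex3}).

Our shooting function differs from that of \cite{AM}, even when the multiplier is unique. Formulas (3.4)--(3.5) of \cite{AM} omit terms which vanish along the optimal extremal but not along its neighbours. In \S\ref{ex1} the resulting function has a line of spurious zeros although all hypotheses of \cite[Theorem 6.3]{AM} hold. Corollary \ref{GN} gives a corrected form of that theorem.

Several tools come from earlier work. The selection of multipliers in Proposition \ref{select} follows an argument of Milyutin and Dmitruk (see \cite{Dmi84} and \cite[Sections 3 and 5]{Aro}). The iteration, and the passage from an error bound to quadratic convergence, are those of the constrained Levenberg--Marquardt method \cite{KYF,FHIS}. Our nondegenerate multipliers are a variant of the noncritical multipliers of Izmailov and Solodov \cite{IS}, and their genericity is in the spirit of Bertini's theorem. The time transformation in Section \ref{sCP} is that of \cite{ABM,AM}.

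Section \ref{sP} states the problem. Sections \ref{sDAE} and \ref{sShoot} construct the feedback and the algorithm. Section \ref{sSOC} treats the second order conditions, and Section \ref{sConv} proves convergence. Control bounds are added in Section \ref{sCP}, and Section \ref{sEx} contains examples. Two technical lemmas are proved in the appendix.

\medskip
\textbf{Notations.} Costates and gradients are row vectors, and $[a,b]:=D_xb\,a-D_xa\,b$. A map is $C^{1,1}$ if its derivative is locally Lipschitz. A quadratic form and its symmetric bilinear form share the same symbol. The letters $c,C$ denote positive constants. We use the minimax theorem \cite{Sion} in the following form: for a function that is affine in each of two variables, ranging in finite-dimensional convex sets $K$ and $K'$ with $K$ compact, $\inf_{K'}\max_K=\max_K\inf_{K'}$.

\section{Statement of the Problem and Assumptions}\label{sP}

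A \emph{trajectory} is a solution $w=(x,u,v)\in W^{1,\infty}\times W^{1,\infty}\times L^\infty$ of \eqref{dyn}, with $x(t)\in\R^n$. Write $e:=(x(0),x(T))$. Problem (OC) is to minimize $\varphi_0(e)$ over the trajectories that satisfy
\begin{gather}
\eta(e)=0,\qquad \varphi_i(e)\le0\quad(i=1,\dots,d),\label{endp}\\
\psi(u(0),u(T))=0.\label{side}
\end{gather}
Here $\eta$ is vector valued and $\psi$ is affine. The \emph{side conditions} \eqref{side} carry no multiplier. They are needed only in Section \ref{sCP} and may be ignored until then. The following is assumed throughout.

\begin{assumption}\label{A1}
The functions $f_i$, $\varphi_i$ and $\eta$ have locally Lipschitz second derivatives, and $\hat w=(\hat x,\hat u,\hat v)$ is a feasible trajectory. In particular $\hat u$ is Lipschitz.
\end{assumption}

Omitted arguments are those of $\hat w$. Let $I:=\{i\ge1:\varphi_i(\hat e)=0\}$, and set
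\[
H:=p\,f(x,u,v),\qquad \ell:=\sum_{i=0}^d\alpha_i\varphi_i+\beta\eta .
\]
A \emph{multiplier} is a triple $\lambda=(\alpha,\beta,p)$ with $\alpha\ge0$ and $\alpha_i=0$ for $i\notin I\cup\{0\}$, such that
\begin{equation}\label{PMP}
-\dot p=H_x,\qquad(-p(0),p(T))=D\ell,\qquad H_u=0,\quad H_v=0 .
\end{equation}
It is \emph{normal} if $\alpha_0>0$, and \emph{abnormal} otherwise. Since $(\alpha,\beta)$ determines $p$ linearly, the multipliers form a finite-dimensional convex cone $\Lambda$, which contains $0$. Let $\Lambda_1$ be its compact convex subset defined by $|(\alpha,\beta)|_\infty\le1$.

The space $\W$ of \emph{variations} consists of the $\bar w=(\bar x,\bar u,\bar v)\in W^{1,\infty}\times W^{1,\infty}\times L^\infty$ such that
\begin{equation}\label{lin}
\dot{\bar x}=f_x\bar x+f_u\bar u+f_v\bar v
\end{equation}
and $D\psi(\bar u(0),\bar u(T))=0$. Write $\bar e:=(\bar x(0),\bar x(T))$. By \eqref{PMP} the product $p\bar x$ is constant, so
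\begin{equation}\label{stat}
D\ell\,\bar e=0\qquad\text{for all }\lambda\in\Lambda,\ \bar w\in\W .
\end{equation}
The \emph{critical cone}, the subspaces associated with sets $J\subset I$, and the \emph{second variation} are
\begin{align*}
\C&:=\{\bar w\in\W: D\eta\,\bar e=0,\ D\varphi_i\bar e\le0\text{ for }i\in I\cup\{0\}\},\\
\C_J&:=\{\bar w\in\W: D\eta\,\bar e=0,\ D\varphi_i\bar e=0\text{ for }i\in J\},\\
\Omega[\lambda](\bar w)&:=D^2\ell\,\bar e^2+\int_0^TD^2_wH\,\bar w^2\,\dd t .
\end{align*}
The form $\Omega[\lambda]$ depends linearly on $\lambda$.

\section{The Differential-Algebraic System}\label{sDAE}

\subsection{Goh multipliers}
We treat $u$ as a state. Put $r:=l+m$, $z:=(x,u,p)$ and $\omega:=(\dot u,v)\in\R^r$. The state and costate equations become
\begin{equation}\label{ext}
\dot z=X_0(z)+X(z)\omega .
\end{equation}
Here $X_0:=(f_0,0,-pD_xf_0)$. The columns of $X$ are $(0,\mathbf e_j,0)$ for $j=1,\dots,l$, followed by $(f_i,0,-pD_xf_i)$ for $i=1,\dots,m$.

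Along any solution of \eqref{ext} we have $\frac{\dd}{\dd t}(pf_i)=p[f,f_i]+pD_uf_i\,\dot u$. Hence
\begin{equation}\label{g}
\Big(H_u,\,-\frac{\dd}{\dd t}H_v\Big)^{\!\top}=g(z,\omega):=g_0(z)+G(z)\omega,
\end{equation}
where
\[
g_0:=\begin{pmatrix}(pD_uf_0)^\top\\ (p[f_i,f_0])_{i}\end{pmatrix},\qquad
G:=\begin{pmatrix}0&H_{uv}\\-H_{uv}^\top&(p[f_i,f_j])_{i,j}\end{pmatrix},
\]
and $H_{uv}$ has columns $(pD_uf_i)^\top$. The matrix $G$ is skew-symmetric. Set
\[
\Psi(z):=(H_v,g_0,G)(z),\qquad L(z,\omega):=D_zg(z,\omega)X(z).
\]
The maps $X_0$, $X$ and $\Psi$ are $C^{1,1}$. Both $\Psi$ and $L$ are linear in $p$. Write $\hat\omega:=(\dot{\hat u},\hat v)$, $z_\lambda:=(\hat x,\hat u,p)$ and $L[\lambda](t):=L(z_\lambda(t),\hat\omega(t))$.

\begin{definition}
A multiplier is a \emph{Goh multiplier} if $G(z_\lambda)\equiv0$. It is \emph{regular} if, in addition, there is $c>0$ such that $|L[\lambda](t)b|\ge c|b|$ for a.a. $t$ and all $b\in\R^r$. The corresponding sets are denoted by $\Lambda_G$ and $\Lambda_R$.
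\end{definition}

Thus $\Lambda_G$ is defined by the Goh conditions $H_{uv}=0$ and $p[f_i,f_j]=0$. By \eqref{g}, a Goh multiplier is characterized by the conditions on $\alpha$, the first two equations in \eqref{PMP}, and
\begin{equation}\label{Psi0}
\Psi(z_\lambda(t))=0\quad\text{on }[0,T].
\end{equation}
Apart from $\alpha\ge0$ these conditions are linear equations, so $\Lambda_G$ is a polyhedral cone. The set $\Lambda_R$ is relatively open in $\Lambda_G$. It contains every Goh multiplier that satisfies the \emph{strengthened generalized Legendre--Clebsch condition}
\begin{equation}\label{SLC}\tag{SLC}
b^\top L[\lambda](t)b\ge c|b|^2\quad\text{for a.a. $t$ and all }b\in\R^r .
\end{equation}

\subsection{Controls in feedback form}
Fix $\hat\lambda\in\Lambda_R$ and put $\hat z:=z_{\hat\lambda}$. The existence of such a multiplier is proved in Section \ref{sSOC}.

\begin{lemma}\label{reg}
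The control $\hat\omega$ agrees a.e. with a Lipschitz function.
\end{lemma}
\begin{proof}
Let $\Xi:=D\Psi\,X$. Since $Lb=Dg_0Xb+(DG\,Xb)\omega$, we have $|L[\hat\lambda]b|\le C|\Xi(\hat z)b|$ a.e. Hence $|\Xi(\hat z(t))b|\ge c|b|$ for a.a. $t$, and by continuity for all $t$. Differentiating \eqref{Psi0} gives
\begin{equation}\label{LSfeed}
\hat\omega=-\big((\Xi^\top\Xi)^{-1}\Xi^\top D\Psi\,X_0\big)(\hat z),
\end{equation}
and the right-hand side is Lipschitz in $t$.
\end{proof}

Call $\kappa\in C^2([0,T];\R^r)$ an \emph{admissible reference} if $L(\hat z(t),\kappa(t))$ is invertible for all $t$. By Lemma \ref{reg} admissible references exist, and every $\kappa$ that is uniformly close enough to $\hat\omega$ is one. Fix such a $\kappa$. We choose the control so as to keep $g(z(t),\kappa(t))$ constant, that is,
\begin{equation}\label{feed}
\omega=\Phi(t,z):=-L(z,\kappa(t))^{-1}\big(D_zg(z,\kappa(t))X_0(z)+G(z)\dot\kappa(t)\big).
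\end{equation}
This feedback is Lipschitz near the graph of $\hat z$.

If $\lambda\in\Lambda_G$ is close to $\hat\lambda$, then $g(z_\lambda,\kappa)\equiv0$ by \eqref{Psi0}. Therefore
\begin{equation}\label{exact}
(z_\lambda,\hat\omega)\text{ solves \eqref{ext}, \eqref{feed}.}
\end{equation}
In particular, the choice of $\kappa$ introduces no error in the solution. If $f_1,\dots,f_m$ are independent of $u$ and commute, then $G\equiv0$ and $\kappa$ disappears from \eqref{feed}.

\section{The Shooting Algorithm}\label{sShoot}

\subsection{The shooting function}
We hold $\alpha_0=\hat\alpha_0$ fixed; after scaling it is $1$ or $0$. The unknown is
\[
\nu=(z_0,\alpha_1,\dots,\alpha_d,\beta,s_1,\dots,s_d)\in\D:=\{\alpha_i\ge0,\ s_i\ge0\text{ for }i=1,\dots,d\},
\]
where the $s_i$ are slack variables. Let $z$ solve \eqref{ext}, \eqref{feed} with $z(0)=z_0$. For a finite set $\T\subset[0,T]$ define
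\begin{equation}\label{S}
\Sh(\nu):=\begin{pmatrix}
\eta(e)\\ \psi(u(0),u(T))\\ (\varphi_i(e)+s_i)_{i=1}^d\\ (-p(0),p(T))-D\ell(e)\\ (\Psi(z(t)))_{t\in\T}\\ (\min\{\alpha_i,s_i\})_{i=1}^d
\end{pmatrix}.
\end{equation}
For $J\subset\{1,\dots,d\}$, let $\Sh_J$ be obtained by replacing $\min\{\alpha_i,s_i\}$ with $s_i$ if $i\in J$, and with $\alpha_i$ otherwise. Put $J(\nu):=\{i:s_i\le\alpha_i\}$. Then
\begin{equation}\label{pieces}
\Sh(\nu)=\Sh_{J(\nu)}(\nu),\qquad|\Sh(\nu)|\le|\Sh_J(\nu)|\quad\text{for all $J$ and all }\nu\in\D .
\end{equation}

The \emph{shooting algorithm} starts from $\nu_0\in\D$. Let $\delta_k:=|\Sh(\nu_k)|$. If $\delta_k=0$ it sets $\nu_{k+1}:=\nu_k$. Otherwise it solves one strongly convex quadratic program with sign constraints:
\begin{equation}\label{LM}
\nu_{k+1}:=\operatorname*{argmin}_{\nu\in\D}\ \big|\Sh(\nu_k)+\Sh'_{J(\nu_k)}(\nu_k)(\nu-\nu_k)\big|^2+\delta_k^2|\nu-\nu_k|^2 .
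\end{equation}

For $\lambda\in\Lambda_G$, let $\nu_\lambda$ have components $z_\lambda(0)$, $\alpha_i$, $\beta$ and $s_i=-\varphi_i(\hat e)$. Set
\[
\hat\nu:=\nu_{\hat\lambda},\qquad Z:=\{\nu_\lambda:\lambda\in\Lambda_G,\ \alpha_0=\hat\alpha_0\}.
\]
By \eqref{Psi0} and \eqref{exact}, $\Sh$ vanishes on $Z$ near $\hat\nu$. We say that the algorithm \emph{converges locally quadratically at $\hat\lambda$} if the following holds for some $C$. For every $\nu_0\in\D$ close enough to $\hat\nu$, the iterates are well defined, they converge to some $\nu_*\in Z$, and
\[
|\nu_{k+1}-\nu_*|\le C|\nu_k-\nu_*|^2\quad\text{for all }k.
\]
By Lemma \ref{flow} below, the associated trajectories then satisfy $\|w_k-\hat w\|_\infty=O(|\nu_k-\nu_*|)$.

\subsection{The derivative of the shooting function}
The linearization of \eqref{ext} along $(z_\lambda,\hat\omega)$ is
\begin{equation}\label{LS}\tag{LS}
\dot{\bar z}=A\bar z+X\bar\omega,\qquad A:=D_z(X_0+X\hat\omega).
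\end{equation}
With $\bar z=(\bar x,\bar u,\bar p)$ and $\bar\omega=(\dot{\bar u},\bar v)$, it consists of \eqref{lin} and $-\dot{\bar p}=\bar pf_x+D_wH_x\bar w$.

Although $\Phi$ is only Lipschitz, its flow is $C^{1,1}$. The proof is in the appendix.

\begin{lemma}\label{flow}
Near $\hat z(0)$, the map $z_0\mapsto z$ is $C^{1,1}$ and the map $z_0\mapsto\omega$ is Lipschitz, both in the uniform norm. The derivative of the first map at $\hat z(0)$ in a direction $\bar z_0$ is a Lipschitz function $\bar z$. It solves \eqref{LS} along $\hat z$ for some $\bar\omega\in L^\infty$, with $\bar z(0)=\bar z_0$.
\end{lemma}

Hence each $\Sh_J$ is $C^{1,1}$ near $\hat\nu$. As $\bar z_0$ varies, the functions $t\mapsto D\Psi(\hat z(t))\bar z(t)$ form a finite-dimensional space $V$ of Lipschitz functions. Call $\T$ an \emph{admissible grid} if no nonzero element of $V$ vanishes on $\T$. On $V$ the Lipschitz constant is bounded by a multiple of the uniform norm. Therefore every sufficiently fine grid is admissible.

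\begin{remark}
If the $f_i$ have Lipschitz third derivatives, no reference $\kappa$ is needed. The right-hand side of \eqref{LSfeed}, evaluated at $z$, is then a $C^{1,1}$ autonomous feedback. It satisfies \eqref{exact}, and Lemma \ref{flow} holds for it by the classical theory of differential equations. These are the only properties of the feedback used in the proof of Theorem \ref{main}.
\end{remark}

\section{Second Order Conditions}\label{sSOC}

\subsection{The main hypothesis}
For $Y=(\bar u,\bar y)\in C_c^\infty((0,T);\R^r)$, let $w_Y$ be the variation with initial state $0$ and controls $(\bar u,\dot{\bar y})$. An \emph{order} is a nonnegative quadratic form $\gamma$ on $\W$ that is positive on $\C\setminus\{0\}$ and satisfies, for some $c_\gamma>0$,
\begin{equation}\label{order}
c_\gamma\|Y\|_2^2\le\gamma(w_Y)\le C\|Y\|_2^2\quad\text{for all }Y .
\end{equation}
Our hypothesis is that, for some order $\gamma$,
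\begin{equation}\label{SOC}\tag{SOC}
\max_{\lambda\in\Lambda_1}\Omega[\lambda](\bar w)\ge\gamma(\bar w)\quad\text{for all }\bar w\in\C .
\end{equation}
With $\bar y(t):=\int_0^t\bar v$, the basic example of an order is
\[
\gamma_0(\bar w):=|\bar x(0)|^2+\|\bar u\|_2^2+\|\bar y\|_2^2 .
\]

The sufficient condition of \cite[Theorem 6.2]{Aro} is an inequality of this type for $\gamma=\rho(\gamma_0+|\bar y(T)|^2)$ with $\rho>0$. There the maximum is over a bounded set of Goh multipliers, and the inequality is required on a cone that contains the Goh transform of $\C$. It therefore implies \eqref{SOC}. So does the coercivity condition (5.23) of \cite{AM}, which is the case of a single Goh multiplier.

Condition \eqref{SOC} also follows from quadratic growth of the \emph{violation function}
\[
\sigma(w):=(\varphi_0(e)-\varphi_0(\hat e))_++\sum_{i=1}^d\varphi_i(e)_++|\eta(e)|_1 .
\]
The argument is classical (cf. \cite{LMO}). We isolate it because it is used twice.

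\begin{lemma}\label{abs}
Let $\Q$ be a normed space, $F$ a map of class $C^2$ near $\hat q$ in $\hat q+\Q$ with finite-dimensional values, and $M$ a compact convex set of covectors. Put $\sigma(q):=\max_{\mu\in M}\mu(F(q)-F(\hat q))$. Suppose that $\bar q\in\Q$ satisfies $\mu F'(\hat q)\bar q\le0$ for all $\mu\in M$, and that
\[
\liminf_{\eps\downarrow0}\eps^{-2}\sigma(\hat q+\eps\bar q+\eps^2q')\ge\Gamma\quad\text{for all }q'\in\Q .
\]
Then some $\mu\in M$ satisfies $\mu F'(\hat q)=0$ and $\mu F''(\hat q)\bar q^2\ge2\Gamma$.
\end{lemma}
\begin{proof}
Taylor's formula gives $\max_{\mu\in M}\mu(F'q'+\frac12F''\bar q^2)\ge\Gamma$ for every $q'$. By the minimax theorem, applied on $M\times F'\Q$, a single $\mu$ works for all $q'$. This forces $\mu F'=0$, and the inequality follows.
\end{proof}

\begin{proposition}\label{growth}
Suppose that, for some $\rho>0$, every trajectory $w$ that is uniformly close to $\hat w$ and satisfies \eqref{side} verifies $\sigma(w)\ge\rho\gamma_0(w-\hat w)$. Then \eqref{SOC} holds.
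\end{proposition}
\begin{proof}
Take $q=(x(0),u,v)$ subject to \eqref{side}, and $F(q)=((\varphi_i)_{i\in I\cup\{0\}},\eta)(e)$. Let $M$ be the box $0\le\alpha_i\le1$, $|\beta|_\infty\le1$. For $\bar w\in\C$, Lemma \ref{abs} applies with $\Gamma=\rho\gamma_0(\bar w)$.

Let $\mu=(\alpha,\beta)$ be the resulting covector, and let $p$ solve the costate equation with $p(T)=D_{x_T}\ell$. Then
\[
\mu F'q'=(p(0)+D_{x_0}\ell)x'(0)+\int_0^T(H_uu'+H_vv')\,\dd t .
\]
Thus $\mu F'=0$ means that $\lambda=(\alpha,\beta,p)\in\Lambda_1$. On trajectories, $\mu F$ equals the Lagrangian $\ell+\int_0^T(H-p\dot x)\,\dd t$, which is stationary at $\hat w$. Hence $\mu F''\bar q^2=\Omega[\lambda](\bar w)$.
\end{proof}

\subsection{Existence of regular multipliers}
We first express $\Omega$ through \eqref{LS}.

\begin{lemma}\label{green}
Let $\lambda\in\Lambda$, and let $(\bar z,\bar\omega)$ solve \eqref{LS} with $\bar\omega\in L^\infty$. Put $\delta H_u:=\bar pf_u+D_wH_u\bar w$ and $\delta H_v:=\bar pf_v+D_wH_v\bar w$. Then
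\begin{equation}\label{ling}
\Big(\delta H_u,\,-\frac{\dd}{\dd t}\delta H_v\Big)^{\!\top}=D_zg\,\bar z+G\bar\omega .
\end{equation}
Moreover, for every $w'\in\W$,
\begin{equation}\label{Green}
\Omega[\lambda](\bar w,w')=D^2\ell(\bar e,e')-\big[\bar px'\big]_0^T+\int_0^T(\delta H_uu'+\delta H_vv')\,\dd t .
\end{equation}
\end{lemma}
\begin{proof}
Formula \eqref{g} says that $g^\top=(H_u,\,-D_zH_v(X_0+X\omega))$ identically in $(z,\omega)$. Differentiating this identity in the direction $(\bar z,\bar\omega)$ and using \eqref{LS} gives \eqref{ling}. Next,
\[
\frac{\dd}{\dd t}(\bar px')=-(D_wH_x\bar w)x'+\bar pf_uu'+\bar pf_vv' .
\]
Hence $D_w^2H(\bar w,w')=-\frac{\dd}{\dd t}(\bar px')+\delta H_uu'+\delta H_vv'$, and \eqref{Green} follows by integration.
\end{proof}

The next lemma, proved in the appendix, describes oscillating variations.

\begin{lemma}\label{osc}
Let $Y_k\in C_c^\infty((0,T);\R^r)$ tend weakly to $0$ in $L^2$, and let $\gamma$ be an order. There are variations $w_k$ with zero initial and final states such that, for all $\lambda\in\Lambda$ and $\bar w\in\W$,
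\begin{gather*}
\Omega[\lambda](\bar w,w_k)\to0,\qquad\gamma(\bar w,w_k)\to0,\qquad\gamma(w_k)\ge c_\gamma\|Y_k\|_2^2+o(1),\\
\Omega[\lambda](w_k)=\int_0^T\big(Y_k^\top L[\lambda]Y_k+Y_k^\top G(z_\lambda)\dot Y_k\big)\,\dd t+o(1).
\end{gather*}
\end{lemma}

\begin{proposition}\label{select}
Under \eqref{SOC}, the set of $\lambda\in\Lambda_1\cap\Lambda_G$ that satisfy \eqref{SLC} with $c=c_\gamma$ is nonempty, and \eqref{SOC} remains true when the maximum is restricted to it.
\end{proposition}
\begin{proof}
Call a nonempty compact convex set $K\subset\Lambda_1$ \emph{sufficient} if \eqref{SOC} holds with $K$ in place of $\Lambda_1$. Let $K$ be sufficient and let $Y_k$ be as in Lemma \ref{osc}. Suppose that the limit
\[
\Theta(\lambda):=\lim_{k\to\infty}\int_0^T\big(Y_k^\top L[\lambda]Y_k+Y_k^\top G(z_\lambda)\dot Y_k-c_\gamma|Y_k|^2\big)\,\dd t
\]
exists and is finite for $\lambda\in K$. The functions involved are affine in $\lambda$, so this limit and those in Lemma \ref{osc} are uniform on $K$.

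For $\bar w\in\C$ and $\theta\ge0$ we have $\bar w+\sqrt\theta\,w_k\in\C$. Using the sufficiency of $K$ and letting $k\to\infty$, we get
\[
\max_{\lambda\in K}\big\{\Omega[\lambda](\bar w)-\gamma(\bar w)+\theta\,\Theta(\lambda)\big\}\ge0 .
\]
By the minimax theorem a single $\lambda\in K$ works for all $\theta\ge0$. It satisfies $\Omega[\lambda](\bar w)\ge\gamma(\bar w)$ and $\Theta(\lambda)\ge0$. Thus $K\cap\{\Theta\ge0\}$ is sufficient. By induction we may impose finitely many inequalities of this kind. By compactness of $K$, applied for each fixed $\bar w$, we may impose any family of them.

First take $K=\Lambda_1$ and
\[
Y_k=k^{-1/2}\chi(t)(\mathbf e_i\cos kt+\mathbf e_j\sin kt),\qquad \chi\in C_c^\infty(0,T),\quad i\ne j .
\]
Since $G$ is skew-symmetric, $Y_k^\top G\dot Y_k=\chi^2G_{ij}$, and so $\Theta=\int\chi^2G_{ij}$. The inequalities $\Theta\ge0$ for all $\chi,i,j$ say that $G(z_\lambda)\equiv0$. Hence $\Lambda_1\cap\Lambda_G$ is sufficient.

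Now take $K=\Lambda_1\cap\Lambda_G$ and $Y_k=\sqrt2\,\chi(t)\,b\sin kt$ with $b\in\R^r$. By the Riemann--Lebesgue lemma,
\[
\Theta(\lambda)=\int_0^T\chi^2\big(b^\top L[\lambda]b-c_\gamma|b|^2\big)\,\dd t .
\]
The inequalities $\Theta\ge0$ for all $\chi$ and $b$ are equivalent to \eqref{SLC} with $c=c_\gamma$.
\end{proof}

\section{Convergence of the Shooting Algorithm}\label{sConv}

\subsection{Nondegenerate multipliers}
\begin{definition}
A multiplier $\lambda$ is \emph{degenerate} if there are $J\subset I$ and a nonzero $\bar w\in\C\cap\C_J$ such that $\Omega[\lambda](\bar w,w')=0$ for all $w'\in\C_J$.
\end{definition}

If $\Omega[\lambda]$ is positive on $\C\setminus\{0\}$, then $\lambda$ is nondegenerate. Under \eqref{SOC} there may be no such positive form, but degeneracy is still exceptional. From now on, \emph{almost every} refers to Lebesgue measure on the linear span of $\Lambda_G$.

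\begin{proposition}\label{generic}
Suppose that for each $\bar w\in\C\setminus\{0\}$ some $\lambda\in\Lambda_G$ satisfies $\Omega[\lambda](\bar w)\ne0$. Then almost every $\lambda\in\Lambda_G$ is nondegenerate.
\end{proposition}
\begin{proof}
Let $\lambda^1,\dots,\lambda^h\in\Lambda_G$ be a basis of the span of $\Lambda_G$. Give $\W$ the norm $|\bar x(0)|+\|\bar u\|_2+\|\bar v\|_2$. Then $\W$ is separable and the forms $\Omega[\lambda^i]$ are bounded.

By hypothesis and continuity, each point of $\C\setminus\{0\}$ lies in an open ball $B$ with the following property: for some $j$ and $c>0$,
\[
|\Omega[\lambda^j](w,w')|\ge c\quad\text{for all }w,w'\in B .
\]
Countably many of these balls cover $\C\setminus\{0\}$.

Fix one of them, and fix $J\subset I$. Let $\Sigma$ be the set of $\lambda\in\Lambda_G$ for which some $w\in B\cap\C_J$ satisfies $\Omega[\lambda](w,\cdot)=0$ on $\C_J$. Take $\lambda=\sum t_i\lambda^i$ and $\lambda'=\sum t_i'\lambda^i$ in $\Sigma$, with associated $w$ and $w'$. By symmetry $\Omega[\lambda](w,w')=0=\Omega[\lambda'](w,w')$. Subtracting gives
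\[
c\,|t_j-t_j'|\le C\sum_{i\ne j}|t_i-t_i'| .
\]
So $\Sigma$ lies in the graph of a Lipschitz function of $h-1$ coordinates, and it is a null set. The degenerate Goh multipliers are covered by countably many such sets.
\end{proof}

\subsection{An error bound}
Let $I_+:=\{i\ge1:\hat\alpha_i>0\}$. For $\nu$ near $\hat\nu$ we have $I_+\subset J(\nu)\subset I$. For $I_+\subset J\subset I$ put
\[
Z_J:=\{\nu\in Z:\alpha_i=0\text{ for all }i\ge1\text{ with }i\notin J\}.
\]
This is a polyhedron containing $\hat\nu$, and $\Sh_J$ vanishes on it near $\hat\nu$.

\begin{proposition}\label{EB}
Let $\hat\lambda$ be regular and nondegenerate, and suppose that $\hat\alpha_0>0$ or $I=\emptyset$. Let $\kappa$ and $\T$ be admissible. Then, for $I_+\subset J\subset I$ and all $\nu\in\D$ near $\hat\nu$,
\[
\dist(\nu,Z_J)\le C|\Sh_J(\nu)| .
\]
\end{proposition}
\begin{proof}
Otherwise there are $\nu_k\to\hat\nu$ in $\D$ with $d_k:=\dist(\nu_k,Z_J)>0$ and $|\Sh_J(\nu_k)|=o(d_k)$. Let $\pi_k$ be the projection of $\nu_k$ on $Z_J$, so that $\pi_k\to\hat\nu$. Passing to a subsequence, $(\nu_k-\pi_k)/d_k$ tends to a unit vector $\bar\nu$, and the set $O:=\{i\ge1:\alpha_i(\pi_k)=0\}$ does not depend on $k$. Since $\Sh_J(\pi_k)=0$ and $\nu_k\in\D$,
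\[
\Sh_J'(\hat\nu)\bar\nu=0,\qquad\bar\alpha_i\ge0\ \ (i\in O),\qquad\bar s_i\ge0\ \ (i\in I).
\]
Let $(\bar z,\bar\omega)$ be given by Lemma \ref{flow}, and put $\bar\ell:=\sum_{i\ge1}\bar\alpha_i\varphi_i+\bar\beta\eta$. Because $\T$ is admissible, the equation $\Sh_J'(\hat\nu)\bar\nu=0$ gives $\bar w\in\W$ and
\begin{gather}
D\eta\,\bar e=0,\quad D\varphi_i\bar e=-\bar s_i\ \ (i\ge1),\quad\bar s_i=0\ \ (i\in J),\quad\bar\alpha_i=0\ \ (i\notin J),\label{k1}\\
(-\bar p(0),\bar p(T))=D^2\ell(\bar e,\cdot)+D\bar\ell,\qquad D\Psi(\hat z)\bar z\equiv0 .\label{k2}
\end{gather}

\emph{Step 1: $\bar w=0$.} The last identity in \eqref{k2} gives $\delta H_v=0$ and $D_zg\,\bar z=0$. Since $G(\hat z)=0$, \eqref{ling} gives $\delta H_u=0$. Then \eqref{Green}, \eqref{k1} and \eqref{k2} yield
\[
\Omega[\hat\lambda](\bar w,w')=-D\bar\ell\,e'=0\quad\text{for all }w'\in\C_J .
\]
By \eqref{k1}, $\bar w\in\C_J$ and $D\varphi_i\bar e\le0$ for $i\in I$. If $\hat\alpha_0>0$, then \eqref{stat} and $I_+\subset J$ give $D\varphi_0\bar e=0$, so $\bar w\in\C$. If $I=\emptyset$, one of $\pm\bar w$ belongs to $\C$. In both cases nondegeneracy forces $\bar w=0$.

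\emph{Step 2: contradiction.} Now $\bar s=0$ and $\bar z=(0,0,\bar p)$. By \eqref{LS}, \eqref{k2} and the linearity of $\Psi$ in $p$,
\[
-\dot{\bar p}=\bar pf_x,\qquad(-\bar p(0),\bar p(T))=D\bar\ell,\qquad\Psi(\hat x,\hat u,\bar p)\equiv0 .
\]
These are the linear equations that define $\Lambda_G$. Moreover $\bar\alpha_i=0$ for $i\notin J$ and $\bar\alpha_i\ge0$ for $i\in O$. Hence, for each $k$, $\pi_k+\eps\bar\nu\in Z_J$ when $\eps>0$ is small. Since $\pi_k$ is a projection, $(\nu_k-\pi_k)\cdot\bar\nu\le0$. Dividing by $d_k$ and letting $k\to\infty$ gives $|\bar\nu|^2\le0$, which is absurd.
\end{proof}

\subsection{Convergence of the shooting algorithm}

\begin{proposition}\label{conv}
Under the hypotheses of Proposition \ref{EB}, the shooting algorithm converges locally quadratically at $\hat\lambda$.
\end{proposition}
\begin{proof}
Choose a ball around $\hat\nu$ on which $I_+\subset J(\nu)\subset I$, the error bounds hold, each $\Sh_J$ vanishes on $Z_J$, and the derivatives $\Sh_J'$ are Lipschitz. Let $\nu_k\in\D$ lie in the ball of half the radius, with $\delta_k>0$ small. Put $J=J(\nu_k)$, and let $\pi$ be the projection of $\nu_k$ on $Z_J$. It lies in the same ball, since $\hat\nu\in Z_J$.

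Proposition \ref{EB} gives $|\pi-\nu_k|\le C\delta_k$. Since $\Sh_J(\pi)=0$, the objective in \eqref{LM} is at most $C\delta_k^4$ at $\pi$, and hence at $\nu_{k+1}$. Therefore
\[
|\nu_{k+1}-\nu_k|\le C\delta_k,\qquad|\Sh_J(\nu_k)+\Sh_J'(\nu_k)(\nu_{k+1}-\nu_k)|\le C\delta_k^2 .
\]
By \eqref{pieces} and Taylor's formula, $\delta_{k+1}\le|\Sh_J(\nu_{k+1})|\le C\delta_k^2$.

Now $\delta_0\le C|\nu_0-\hat\nu|$. If this is small, induction shows that $\delta_{k+1}\le\delta_k/2$ and that the iterates stay in the half ball. They converge to a point $\nu_*$, with $|\nu_k-\nu_*|\le C\delta_k$. Since $\dist(\nu_k,Z)\le C\delta_k$, we have $\nu_*\in Z$. Finally $\Sh$ is Lipschitz and vanishes at $\nu_*$, so
\[
|\nu_{k+1}-\nu_*|\le C\delta_k^2\le C|\nu_k-\nu_*|^2 .\qedhere
\]
\end{proof}

We can now state the main result.

\begin{theorem}[Convergence without constraint qualification]\label{main}
Let Assumption \ref{A1} and \eqref{SOC} hold.
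\begin{enumerate}
\item[(i)] The Goh multipliers satisfying \eqref{SLC} form a set of positive measure, contained in $\Lambda_R$. Almost every Goh multiplier is nondegenerate.
\item[(ii)] Suppose that some Goh multiplier is normal, or that no inequality is active. Then, for almost every $\hat\lambda\in\Lambda_R$ and for every admissible reference and grid, the shooting algorithm converges locally quadratically at $\hat\lambda$.
\item[(iii)] In the remaining case, the conclusion of {\rm(ii)} holds for the problem in which the active inequalities are written as equalities.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) The set in question is nonempty by Proposition \ref{select}, and it is relatively open in the convex set $\Lambda_G$. Hence it has positive measure. Proposition \ref{select} also gives the hypothesis of Proposition \ref{generic}.

(ii) If some Goh multiplier is normal, the abnormal ones lie in a proper subspace of the span of $\Lambda_G$. So, in both cases, almost every $\hat\lambda\in\Lambda_R$ meets the hypotheses of Proposition \ref{conv}.

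(iii) This modification shrinks $\C$ and enlarges $\Lambda_1$, so \eqref{SOC} persists. No inequality is active in the new problem, and (ii) applies.
\end{proof}

When the multiplier is unique, there is no exceptional set and no regularization is needed.

\begin{corollary}\label{GN}
Let \eqref{SOC} hold and let $d=0$. Suppose that $\Lambda$ is the ray spanned by a multiplier $\hat\lambda$ with $\hat\alpha_0=1$, as is the case under the hypotheses of \cite[Theorem 6.3]{AM}. Then $\hat\lambda$ is regular. For every admissible reference and grid, $\Sh'(\hat\nu)$ is injective, and the Gauss--Newton method for $\Sh$ converges locally quadratically to $\hat\nu$.
\end{corollary}
\begin{proof}
By Proposition \ref{select}, $\hat\lambda$ is a Goh multiplier satisfying \eqref{SLC}, and $\Omega[\hat\lambda]>0$ on $\C\setminus\{0\}$. Since $Z=\{\hat\nu\}$, Proposition \ref{EB} gives $|\nu-\hat\nu|\le C|\Sh(\nu)|$. Hence $\Sh'(\hat\nu)$ is injective. The Gauss--Newton method converges locally quadratically to a zero of a $C^{1,1}$ map at which the derivative is injective \cite[Proposition 6.2]{AM}.
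\end{proof}

\begin{remark}
In the setting of \cite{AM}, suppose that $f_1,\dots,f_m$ are independent of $u$ and commute. Determine $u(0)$ from $H_u=0$. Then \eqref{feed} generates the trajectories used in \cite{AM}, along which $H_u=0$ and $\dot H_v$ is constant. So $|\Psi(z(t))|\le C(|H_v(T)|+|\dot H_v(0)|)$, and the error bound passes to the shooting function of \cite{AM}. In this case we recover their theorem for their own function.
\end{remark}

\section{Control-constrained Problems}\label{sCP}

Let (CP) be problem (OC), without side conditions, subject to the bounds
\[
u_j^-\le u_j(t)\le u_j^+,\qquad0\le v_i(t)\le1,
\]
where $-\infty\le u_j^-<u_j^+\le+\infty$.

\begin{assumption}\label{A2}
The trajectory $\hat w$ satisfies the bounds, and there are times $0=\hat T_0<\dots<\hat T_N=T$ with the following properties on the intervals $\hat I_k:=[\hat T_{k-1},\hat T_k]$.
\begin{enumerate}
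\item[(i)] The control $\hat\omega=(\dot{\hat u},\hat v)$ extends continuously to each $\hat I_k$, and it jumps at each of $\hat T_1,\dots,\hat T_{N-1}$.
\item[(ii)] On $\hat I_k$, each $\hat v_i$ is either constantly equal to a bound or takes its values in $(0,1)$.
\item[(iii)] On $\hat I_k$, each $\hat u_j$ is either constantly equal to a bound or lies strictly between the bounds in the interior of $\hat I_k$. In the second case, if it meets a bound at an end of $\hat I_k$, its one-sided derivative there is nonzero.
\end{enumerate}
\end{assumption}

\subsection{The transformed problem}
Problem (TP) is posed on $[0,1]$. Its states are $x^1,\dots,x^N$ and $T_1,\dots,T_{N-1}$, with $T_0:=0$ and $T_N:=T$. Its dynamics are
\[
\dot x^k=(T_k-T_{k-1})f(x^k,u^k,v^k),\qquad\dot T_k=0 .
\]
The components of $(u^k,v^k)$ that are constantly at a bound on $\hat I_k$ are frozen at that value. The remaining components are unconstrained controls.

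The cost and the constraints \eqref{endp} are evaluated at $(x^1(0),x^N(1))$, and we add the equality constraints $x^k(1)=x^{k+1}(0)$. The side conditions \eqref{side} are of two kinds:
\begin{itemize}
\item $u^k(1)=u^{k+1}(0)$ for $k=1,\dots,N-1$;
\item if a free component $\hat u_j$ meets a bound at an end of $\hat I_k$, then $u_j^k$ equals that bound at the corresponding end of $[0,1]$.
\end{itemize}
Rescaling each $\hat I_k$ to $[0,1]$ turns $\hat w$ into a feasible trajectory $\hat W$. Problem (TP) has the form (OC) and satisfies Assumption \ref{A1}.

\subsection{The shooting algorithm for the transformed problem}

\begin{theorem}\label{mainCP}
Let Assumptions \ref{A1} and \ref{A2} hold. Suppose that, for some $\rho>0$,
\begin{equation}\label{GC}
\sigma(w)\ge\rho\,\gamma_0(w-\hat w)
\end{equation}
for every trajectory $w$ that satisfies the bounds and for which $|x(0)-\hat x(0)|+\|u-\hat u\|_\infty+\|v-\hat v\|_1$ is small enough. Then {\rm(TP)} satisfies \eqref{SOC} at $\hat W$. Consequently, all conclusions of Theorem \ref{main} hold for {\rm(TP)} and its multipliers.
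\end{theorem}
\begin{proof}
\emph{Step 1: an order.} Let $\bar W$ be a variation of (TP). Let $\tau$ be affine on each $\hat I_k$, with $\tau(\hat T_k)=\bar T_k$ and $\tau(0)=\tau(T)=0$. Transport $\bar u^k$ and $\bar v^k$ to $\hat I_k$, with zeros in the frozen components. This gives functions $\bar u$ and $\bar v$ on $[0,T]$, and $\bar u$ is continuous by the side conditions. Set
\[
\gamma(\bar W):=|\bar x^1(0)|^2+\|\bar u-\tau\dot{\hat u}\|_2^2+\Big\|\int_0^{\cdot}(\bar v+\dot\tau\hat v)\,\dd t-\tau\hat v\Big\|_2^2 .
\]

Suppose that $\bar W$ is critical and $\gamma(\bar W)=0$. Then $\tau\hat\omega$ agrees a.e. with a continuous function, so $\tau=0$ by Assumption \ref{A2}(i). It follows that $\bar u$, $\bar v$ and $\bar x^1(0)$ vanish. The relations $\bar x^k(1)=\bar x^{k+1}(0)$ then give $\bar W=0$.

For the variations $w_Y$ of (TP) we have $\tau=0$ and, with $\Delta_k:=\hat T_k-\hat T_{k-1}$,
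\[
\gamma(w_Y)=\sum_k\big(\Delta_k\|\bar u^k\|_2^2+\Delta_k^3\|\bar y^k\|_2^2\big).
\]
Thus $\gamma$ is an order for (TP).

\emph{Step 2: growth.} Let $q=(x^1(0),(T_k),(u^k),(v^k))$ satisfy the side conditions. Concatenating the controls on the intervals $[T_{k-1},T_k]$ defines a trajectory $w(q)$ of \eqref{dyn}. Define $F(q)$ from the endpoints of $w(q)$, and define $M$, as in the proof of Proposition \ref{growth}. The map $F$ is $C^2$, since it is obtained by integrating the $N$ equations of (TP) in succession.

Let $\bar q$ come from a critical $\bar W$, let $q'$ be any direction satisfying the linearized side conditions, and put $w_\eps:=w(\hat q+\eps\bar q+\eps^2q')$. For small $\eps$, the control $v_\eps$ satisfies the bounds by Assumption \ref{A2}(ii). So does $u_\eps$, by Assumption \ref{A2}(iii). Indeed, at a contact point the perturbation vanishes and has Lipschitz constant $O(\eps)$, while $\hat u_j$ leaves the bound with nonzero slope. Also $\|u_\eps-\hat u\|_\infty+\|v_\eps-\hat v\|_1\to0$. Hence \eqref{GC} applies to $w_\eps$.

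Let $\vartheta_\eps$ be the piecewise affine change of time that maps each $\hat T_k$ to the perturbed switching time. Then $\vartheta_\eps=\mathrm{id}+\eps\tau+O(\eps^2)$ in $W^{1,\infty}$. Put $y_\eps:=\int_0^\cdot v_\eps$ and $\hat y:=\int_0^\cdot\hat v$. Uniformly on $[0,T]$,
\[
u_\eps\circ\vartheta_\eps=\hat u+\eps\bar u+O(\eps^2),\qquad
y_\eps\circ\vartheta_\eps=\hat y+\eps\int_0^\cdot(\bar v+\dot\tau\hat v)\,\dd t+O(\eps^2).
\]
On the other hand, $\eps^{-1}\big((\hat u,\hat y)\circ\vartheta_\eps-(\hat u,\hat y)\big)$ is bounded and tends to $\tau\hat\omega$ a.e. A change of variables and dominated convergence give
\[
\eps^{-2}\gamma_0(w_\eps-\hat w)\to\gamma(\bar W).
\]

\emph{Step 3: a multiplier.} Lemma \ref{abs} yields $\mu\in M$ with $\mu F'=0$ and $\mu F''\bar q^2\ge2\rho\gamma(\bar W)$. Integrate the costate equations of (TP) backwards, starting from $p^N(1)=D_{x_T}\ell$. Use $p^k(1)=p^{k+1}(0)$, and let the costates of the $T_k$ vanish at time $1$. Assign the multiplier $p^k(1)$ to the constraint $x^k(1)-x^{k+1}(0)=0$.

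As in Proposition \ref{growth}, $\mu F'=0$ gives the remaining transversality and stationarity conditions. We obtain a multiplier $\lambda$ of (TP) with $\Omega[\lambda](\bar W)=\mu F''\bar q^2$. Since $\lambda$ depends linearly on $\mu\in M$, it is bounded independently of $\bar W$. After scaling, \eqref{SOC} holds with a positive multiple of $\gamma$.
\end{proof}

The switching times are among the shooting variables, so they are computed at the same rate as the trajectory.

\section{Examples}\label{sEx}

In all three examples $l=m=1$.

\subsection{Spurious zeros}\label{ex1}
Minimize $x_4(1)+\frac12x_1(1)^2$ subject to
\begin{gather*}
\dot x_1=v,\quad\dot x_2=1,\quad\dot x_3=uv,\quad\dot x_4=\tfrac12\big(x_1^2+(u-x_2)^2\big),\\
x(0)=(0,-1,0,0),\qquad x_3(1)=0 .
\end{gather*}
The solution is $\hat u=t-1$, $\hat v=0$, with $\hat p=(0,0,0,1)$. The constraints are qualified, because the derivative of $x_3(1)$ with respect to $v$ is $\bar v\mapsto\int_0^1(t-1)\bar v$. On critical directions
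\[
\Omega=\|\bar u\|_2^2+\|\bar y\|_2^2+\bar y(1)^2 .
\]
So the hypotheses of \cite[Theorem 6.3]{AM} hold.

Formulas (3.4)--(3.5) of \cite{AM} read $\dot H_v=-p_4x_1$ and $\ddot H_v=-p_4v$. They give the feedback $v=0$, $u=x_2$. For any $a\in\R$, take the state $\hat x$, the constant costate $p=(0,0,a,1)$, and the corresponding $\beta$. All shooting equations of \cite{AM} hold, since $H_v=a(t-1)$ vanishes at $t=1$. Yet $H_v\not\equiv0$ if $a\neq0$.

That shooting function therefore has a line of zeros through the solution. Its derivative is not injective there, and the Gauss--Newton step (4.5) of \cite{AM} is undefined. The function \eqref{S} contains the component $H_{uv}=p_3$, which excludes these points, and Corollary \ref{GN} applies.

\subsection{No multiplier has a nonnegative second variation}\label{ex2}
The following problem is modelled on Anitescu's example in nonlinear programming \cite{Ani}. Let
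\[
\dot x_1=u,\quad\dot x_2=x_3,\quad\dot x_3=v,\quad\dot x_4=u^2+x_3^2,\quad\dot x_5=0,
\]
with $x_1(0)=\dots=x_4(0)=0$. Put $\xi:=x_1(1)+\mathrm ix_2(1)$ and $\mathrm j:=\exp(2\pi\mathrm i/3)$. Minimize $x_5(1)$ subject to
\[
x_4(1)+x_3(1)^2-2|\xi|^2+4\operatorname{Re}(\mathrm j^k\xi^2)-x_5(1)\le0,\qquad k=1,2,3 .
\]
At $\hat w=0$ the multipliers are given by $\alpha\ge0$ with $\alpha_0=\alpha_1+\alpha_2+\alpha_3$, and $p=(0,0,0,\alpha_0,0)$. All are Goh multipliers, and $L[\lambda]=2\alpha_0\,\mathrm{Id}$.

Take $\alpha_0=1$. Put $a:=\sum_{k\ge1}\alpha_k\mathrm j^k$ and $\bar\xi:=\int_0^1(\bar u+\mathrm i\bar y)\,\dd t$, where the bar denotes a variation and not conjugation. On $\C$,
\[
\tfrac12\Omega[\lambda](\bar w)=\|\bar u\|_2^2+\|\bar y\|_2^2+\bar y(1)^2-2|\bar\xi|^2+4\operatorname{Re}(a\bar\xi^2).
\]
Since $\max_k\operatorname{Re}(\mathrm j^k\bar\xi^2)\ge|\bar\xi|^2/2$, condition \eqref{SOC} holds and Theorem \ref{main}(ii) applies.

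However, each $\Omega[\lambda]$ takes negative values on $\C$. Choose a complex number $b$ with $|b|=1$ and $\operatorname{Re}(ab^2)\le0$. Let $\bar u+\mathrm i\bar y$ tend to the constant $b$ in $L^2$ through compactly supported functions. Then $\frac12\Omega[\lambda]$ tends to a value that is at most $-1$.

The error bound does fail at some regular multipliers. Take $(\alpha_1,\alpha_2,\alpha_3)=(\frac14,\frac14,\frac12)$, so that $a=\frac14$. Consider the shooting trajectory with
\[
x(0)=0,\qquad u\equiv\eps,\qquad v\equiv0,\qquad p\equiv(-2\eps,0,0,1,0),
\]
together with $s=0$ and the corresponding $\beta$. Its residual is $O(\eps^2)$, while its distance to $Z$ is at least $|\eps|$.

\subsection{A bang--singular junction}\label{ex3}
Minimize $x_2(2)+x_1(2)^2$ subject to
\[
\dot x_1=v-\tfrac12,\qquad\dot x_2=x_1^2+u^2,\qquad x(0)=(\tfrac12,0),\qquad0\le v\le1 .
\]
Let $\hat u=0$, and let $\hat v=0$ on $[0,1)$ and $\hat v=\frac12$ on $(1,2]$. Then $\hat x_1=\frac12(1-t)_+$. For a feasible trajectory put $y:=\int_0^\cdot(v-\hat v)$, which is nonnegative on $[0,1]$. The cost increment is
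\[
\int_0^2(2\hat x_1y+y^2+u^2)\,\dd t+y(2)^2\ \ge\ \|u\|_2^2+\|y\|_2^2 .
\]
The cost is locally Lipschitz in $x(0)$, so \eqref{GC} follows and Theorem \ref{mainCP} applies.

Now keep $u=0$ and delay the junction to $1+\eps$. Take $v=\frac12(1+\sqrt\eps)$ on the next interval of length $\sqrt\eps$, and $v=\frac12$ afterwards. The cost increment is $\|y\|_2^2=O(\eps^{5/2})$. The corresponding trajectories of (TP) converge uniformly to $\hat W$.

The order used in \cite{AM} is at least $\eps^2$ along these trajectories, because $T_1$ is a component of the initial state. Their coercivity condition implies quadratic growth in that order \cite[Theorem 5.3]{AM}. It therefore fails for (TP), and \cite[Theorem 7.2]{AM} does not cover this problem.

\section{Conclusion}

Under Assumption \ref{A1}, the second order condition \eqref{SOC} yields both a feedback representation of the controls and a locally quadratically convergent shooting algorithm. Neither constraint qualification nor uniqueness of the multiplier is required. Convergence is proved around almost every regular multiplier, and the active inequalities must be known when no Goh multiplier is normal. With control bounds, quadratic growth of the original problem suffices, provided the arc structure is known and satisfies Assumption \ref{A2}. State constraints and the detection of the arc structure are not addressed.

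\appendix
\section{Proof of Technical Lemmas}

\subsection{Proof of Lemma \ref{flow}}
Since $\Phi$ is Lipschitz, Gronwall's lemma shows that $z$ and $\omega=\Phi(\cdot,z)$ exist on $[0,T]$ for $z_0$ near $\hat z(0)$, and that they are Lipschitz in $z_0$. Along such a solution set
\[
A:=D_z(X_0+X\omega),\qquad B:=AX-\tfrac{\dd}{\dd t}X(z),\qquad P:=D_zg(z,\kappa).
\]
The matrices $A$, $B$, $P$, $X$ and $(PX)^{-1}=L(z,\kappa)^{-1}$ are bounded, and they are Lipschitz in $z_0$ in the uniform norm.

Given $\bar z_0$, consider the system
\begin{equation}\label{gohsys}
\dot\zeta=A\zeta+BY,\qquad\zeta(0)=\bar z_0,\qquad P(\zeta+XY)=P(0)\bar z_0 .
\end{equation}
The last equation determines $Y$, so \eqref{gohsys} is a linear differential equation for $\zeta$. Put $\bar z:=\zeta+XY$. By Gronwall's lemma, the linear operator $\bar z_0\mapsto\bar z$ is Lipschitz in $z_0$. Moreover $Y$ is Lipschitz in $t$ and $Y(0)=0$. Hence $\bar z(0)=\bar z_0$ and $\dot{\bar z}=A\bar z+X\dot Y$.

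It remains to show that this operator is the derivative. Let $(z+\delta z,\omega+\delta\omega)$ start from $z_0+\bar z_0$, and put $\eps:=|\bar z_0|$. Both $\delta z$ and $\delta\omega$ are $O(\eps)$. The maps $X_0$, $X$ and $g$ are $C^{1,1}$, and $g(z,\kappa)$ is constant along each solution. Therefore, uniformly in $t$,
\[
\delta\dot z=A\,\delta z+X\,\delta\omega+O(\eps^2),\qquad P\,\delta z=P(0)\bar z_0+O(\eps^2).
\]
Thus $\tilde Y:=\int_0^\cdot\delta\omega$ and $\tilde\zeta:=\delta z-X\tilde Y$ satisfy \eqref{gohsys} up to errors $O(\eps^2)$. Gronwall's lemma gives $\|\delta z-\bar z\|_\infty=O(\eps^2)$. \qed

\subsection{Proof of Lemma \ref{osc}}
Fix $\lambda\in\Lambda$. Let $z_Y$ solve \eqref{LS} with $\bar\omega=\dot Y$ and $z_Y(0)=0$. Its state and controls are those of $w_Y$. We can write $z_Y=\zeta_Y+XY$, where
\[
\dot\zeta_Y=A\zeta_Y+(AX-\dot X)Y,\qquad\zeta_Y(0)=0 .
\]
The coefficients are bounded, so $Y\mapsto\zeta_Y$ is compact from $L^2$ to the continuous functions. Hence $\zeta_{Y_k}\to0$ uniformly. In particular $z_{Y_k}(T)\to0$, and the endpoints $e_{Y_k}$ of $w_{Y_k}$ tend to $0$.

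Given $\bar w\in\W$, complete it to a solution of \eqref{LS} with $\bar p(0)=0$. Formula \eqref{Green}, an integration by parts and \eqref{ling} give
\[
\Omega[\lambda](\bar w,w_Y)=D^2\ell(\bar e,e_Y)-\bar p(T)x_Y(T)+\int_0^TY^\top(D_zg\,\bar z+G\bar\omega)\,\dd t .
\]
For fixed $\bar w$ and $Y=Y_k$, the right-hand side tends to $0$. Taking instead $\bar w=w_{Y_k}$ and using $D_zg\,X=L[\lambda]$, we obtain
\[
\Omega[\lambda](w_{Y_k})=\int_0^T\big(Y_k^\top L[\lambda]Y_k+Y_k^\top G\dot Y_k\big)\,\dd t+o(1).
\]
By \eqref{order} and the Cauchy--Schwarz inequality, the linear form $Y\mapsto\gamma(\bar w,w_Y)$ is bounded in $L^2$. Hence $\gamma(\bar w,w_{Y_k})\to0$.

Finally, let $R$ be a linear right inverse of the map $\bar w\mapsto\bar e$ on $\W$, defined on its finite-dimensional range. Put $w_k:=w_{Y_k}-Re_{Y_k}$. These variations have zero endpoints. The corrections $Re_{Y_k}$ tend to $0$ in a fixed finite-dimensional subspace of $\W$. Applying the limits above to a basis of that subspace shows that the corrections change each quantity in the statement by $o(1)$. Together with \eqref{order}, this proves the lemma. \qed

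\end{document}
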